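# The exact worst-case radius of convergence for split nonconvex variational inequalities with operators given on the constraint sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Kazmi's convergence theorem for the split variational inequality problem on uniformly prox-regular sets imposes conditions on the whole sequence of iterates. We determine, from the constants of the problem alone, exactly how far from a solution one may start. The two operators are assumed strongly monotone and Lipschitz continuous only on the constraint sets, and they are evaluated only there. A solution is assumed to exist at which their norms satisfy given bounds. To each of the two inequalities we attach an explicit interval of distances. If these intervals, compared through the linear operator, have no common point up to the initial distance, then an explicit method converges linearly at a dimension-free rate. Otherwise, no deterministic method converges uniformly on the class. In this uniform sense, the split problem can be solvable from every distance although neither inequality is. We also prove that Kazmi's algorithm with small steps converges linearly on an explicit ball when the first operator is small enough at the solution, with no monotonicity assumption on the second operator.

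**MSC:** Primary 47J20, 65K15; Secondary 49J52, 90C26

**Keywords:** Split nonconvex variational inequality problem; Uniform prox-regularity; Radius of convergence; Linear convergence; Lower bounds

## Introduction

Kazmi [1] extended the split variational inequality problem of Censor et al. [2] to nonconvex sets as follows. Let $H_1,H_2$ be real Hilbert spaces and $A:H_1\to H_2$ a bounded linear operator. Let $C\subseteq H_1$ and $Q\subseteq H_2$ be uniformly prox-regular with constants $r$ and $s$, and let $f:C\to H_1$ and $g:Q\to H_2$. The *split nonconvex variational inequality problem* (SNVIP) asks for $x^*\in C$ with

$$\langle f(x^*),x-x^*\rangle+\frac{\|f(x^*)\|}{2r}\|x-x^*\|^2\ge0,\quad\forall x\in C,\tag{1a}$$

whose image $y^*=Ax^*$ belongs to $Q$ and satisfies

$$\langle g(y^*),y-y^*\rangle+\frac{\|g(y^*)\|}{2s}\|y-y^*\|^2\ge0,\quad\forall y\in Q.\tag{1b}$$

Theorem 1 of [1] concerns a projection method for this problem. It assumes that $f$ and $g$ are strongly monotone and Lipschitz continuous on the whole spaces, that $A(C)\subseteq Q$, and that the step sizes satisfy inequalities involving every iterate. It therefore does not identify the starting points that may be used.

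Iterative methods for a single inequality of the form (1a) are studied, for example, in [3]. The closest quantitative results known to us concern gradient operators. Let $\alpha$ and $\beta$ be the constants of strong convexity and smoothness on $C$. Barber and Ha [4, Theorem 3] prove linear convergence of gradient projection on a ball where the gradient has norm below $\alpha r$. In terms of the constants, this gives the radius $(\alpha r-\|f(x^*)\|)/\beta$; see also [5]. For an arbitrary closed set and a gradient vanishing at the solution, global convergence is known when $\beta<2\alpha$; see Beck and Teboulle [6] for least squares and Jain and Kar [7, Theorem 3.3] in general. These results rely on an objective function.

In this paper, we give a necessary and sufficient condition for uniform convergence for SNVIP (Theorem 1). The operators need not be gradients, the hypotheses are imposed only on $C$ and $Q$, and the inclusion $A(C)\subseteq Q$ is dropped. Necessity holds for all deterministic methods that evaluate the operators on $C$ and $Q$. The condition shows that the two inequalities can cooperate: one locates the solution roughly, and the other then determines it exactly. Theorem 2 gives an explicit ball of convergence for the algorithm of [1] itself.

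Three ingredients are borrowed. The averaging in Algorithm 2 is modelled on the conditional gradient method [8]; see [9] for monotone variational inequalities with a linear minimization oracle. Algorithm 3 is Landweber's iteration [10]. Hiding a direction orthogonal to all queries is the classical device of Nemirovsky and Yudin [11].

We first recall the facts needed about prox-regular sets. We write $d_C$ for the distance to $C$ and $P_C$ for the metric projection.

**Definition 1.** A nonempty closed subset $C$ of a Hilbert space $H$ is *uniformly $r$-prox-regular* if, whenever $p$ is a nearest point of $C$ to some $u\in H$,

$$\langle u-p,x-p\rangle\le\frac{\|u-p\|}{2r}\|x-p\|^2,\quad\forall x\in C.\tag{2}$$

**Proposition 1.** *If $C$ is uniformly $r$-prox-regular, then every $u$ with $d_C(u)<r$ has a unique nearest point in $C$. For two such points,*

$$\Big(1-\frac{d_C(u)+d_C(u')}{2r}\Big)\|P_Cu-P_Cu'\|\le\|u-u'\|.\tag{3}$$

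The first assertion is contained in [12, Theorem 4.1]. The second follows by adding two instances of (2).

## Split nonconvex variational inequality problem and iterative methods

**Definition 2.** A *type* is a list $\mathsf p=(\alpha,\ell,\beta,r,M)$ of real numbers with $0<\alpha<\ell\le\beta$, $r>0$ and $M\ge0$. A pair $(C,f)$ *has type* $\mathsf p$ if $C$ is uniformly $r$-prox-regular and, for all $x,y\in C$,

$$\alpha\|x-y\|^2\le\langle f(x)-f(y),x-y\rangle\le\ell\|x-y\|^2,\qquad\|f(x)-f(y)\|\le\beta\|x-y\|.\tag{4}$$

A solution $x^*$ of (1a) is *admissible* if $\|f(x^*)\|\le M$.

An $\alpha$-strongly monotone, $\beta$-Lipschitz operator satisfies (4) with $\ell=\beta$, and $\alpha<\ell$ can be arranged by increasing $\beta$. If the operator has a large skew part, $\ell$ can be much smaller than $\beta$.

For a given type, put

$$\Lambda=2\alpha-\ell,\qquad\omega=\sqrt{\beta^2-\alpha^2},\qquad\phi=\min\Big\{\frac\pi4,\ \arctan\frac{\max\{\alpha-M/r,0\}}{\omega}\Big\},$$

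$$t^-=r\sin2\phi,\qquad t^+=\begin{cases}M/\Lambda,&\Lambda>0,\\+\infty,&\Lambda\le0.\end{cases}$$

The *critical interval* of the type is

$$T=\begin{cases}\emptyset,&M<\Lambda r,\\ \{t\in(0,\infty):t^-\le t\le t^+\},&M\ge\Lambda r.\end{cases}\tag{5}$$

In the second case, $t^-\le r\le t^+$.

**Definition 3.** Fix types $\mathsf p_1=(\alpha_1,\ell_1,\beta_1,r,M_1)$ and $\mathsf p_2=(\alpha_2,\ell_2,\beta_2,s,M_2)$, and numbers $0\le a_-\le a_+$ with $a_+>0$. For $d>0$, the class $\mathcal P(d)$ consists of all SNVIPs in real Hilbert spaces, together with a starting point $x_0\in H_1$, such that:

1. $(C,f)$ has type $\mathsf p_1$ and $(Q,g)$ has type $\mathsf p_2$;
2. $a_-\|h\|\le\|Ah\|\le a_+\|h\|$ for all $h\in H_1$;
3. there is a solution $x^*$ with $\|x_0-x^*\|\le d$ that is *admissible*, meaning $\|f(x^*)\|\le M_1$ and $\|g(Ax^*)\|\le M_2$.

Since $a_-=0$ is allowed, every bounded linear operator is covered. Quantities attached to $\mathsf p_i$ carry the index $i$. We define

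$$\mathcal T=\{t\in T_1:\ at\in T_2\cup\{0\}\text{ for some }a\in[a_-,a_+]\}.\tag{6}$$

A *deterministic method* knows the constants, $x_0$, $A$, $C$ and $Q$. It successively chooses points of $C$ or $Q$, receives the value of $f$ or $g$ there, and produces an output in $H_1$ from the values received. Its computations are otherwise unrestricted.

We use three iterations. The first is that of [1].

**Algorithm 1.** Assume $A(C)\subseteq Q$. Starting from $x_0\in C$, set

$$y_n=P_C(x_n-\rho f(x_n)),\qquad z_n=P_Q(Ay_n-\lambda g(Ay_n)),$$
$$x_{n+1}=P_C\big(y_n+\gamma A^*(z_n-Ay_n)\big).$$

The second applies to one pair $(C,f)$ whose type has $\Lambda>0$.

**Algorithm 2.** Choose $0<\kappa\le\Lambda$ and $0<\rho\le\kappa/(2\beta^2)$, and put

$$\theta=\rho\beta,\qquad b=\rho\big(2(\ell-\alpha)+\kappa\big),\qquad\eta=\theta/4,\qquad\tau=\theta^2/32.$$

Given $x_0\in H$, take $m_0\in C$ with $\|m_0-x_0\|\le d_C(x_0)+1$, and let $v_0=w_0=m_0-\rho f(m_0)$. For $n\ge0$, put $u_n=m_n+(v_n-m_n)/b$ and choose $y_n\in C$ with

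$$\|y_n-u_n\|^2\le d_C(u_n)^2+2^{-n}.\tag{7}$$

Then set

$$\begin{aligned}m_{n+1}&=m_n+\tau(y_n-m_n),\\ w_{n+1}&=w_n+\tau\big(y_n-\rho f(y_n)-w_n\big),\\ v_{n+1}&=v_n+\eta\tau(w_n-v_n).\end{aligned}$$

The point $u_n$ may be far from $C$ and need not have a nearest point, but (7) can always be satisfied. Note that $2\theta^2\le b\le\theta\le1/2$.

The third iteration transfers approximations from $H_2$ to $H_1$.

**Algorithm 3.** Given $x_0\in H_1$ and a sequence $\{z_n\}\subset H_2$, set

$$x_{n+1}=x_n+a_+^{-2}A^*(z_n-Ax_n).$$

## Results

We call convergence *uniformly linear* if the error after $n$ steps is at most $Kq^n$, where $K$ and $q\in(0,1)$ depend only on the types, $a_\pm$ and $d$.

**Theorem 1.** *Let $d>0$, and let $\mathcal P(d)$ and $\mathcal T$ be as in Definition 3 and (6).*

*(i) If $\mathcal T\cap(0,d]=\emptyset$, there is a method that converges uniformly linearly to $x^*$ on every problem of $\mathcal P(d)$. Each step uses at most one exact or approximate projection, one evaluation of $f$ on $C$ or of $g$ on $Q$, and one application each of $A$ and $A^*$.*

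*(ii) If $\mathcal T\cap(0,d]\neq\emptyset$, there is $c>0$ with the following property. For every deterministic method and every $n$, there is a problem of $\mathcal P(d)$ with $H_1=H_2=l_2$ on which the output after $n$ evaluations is at distance at least $c$ from every admissible solution.*

*(iii) If $M_1>\Lambda_1r$ and $\mathcal T\cap(0,d]$ contains an interior point of $T_1$, then (ii) holds with "every solution" in place of "every admissible solution".*

Thus the worst-case radius of convergence is $\inf\mathcal T$, with $\inf\emptyset=+\infty$. It is infinite if $T_1=\emptyset$. If $T_1\ne\emptyset$, it equals

$$\begin{cases}t_1^-,&\text{if }a_-=0,\\ +\infty,&\text{if }a_->0\text{ and }\big(T_2=\emptyset\ \text{ or }\ a_+t_1^+<t_2^-\ \text{ or }\ t_2^+<a_-t_1^-\big),\\ \max\{t_1^-,\,t_2^-/a_+\},&\text{otherwise.}\end{cases}$$

The proof uses four lemmas. In the first two, $(C,f)$ has type $(\alpha,\ell,\beta,r,M)$ and $x^*$ is an admissible solution of (1a).

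**Lemma 1.** *Assume $M<\alpha r$.*

*(a) Let $0<D<2r\sin\phi$. There are $c,\rho_0>0$, depending only on the type and $D$, with the following property. If $0<\rho\le\rho_0$, $x\in C$ and $\|x-x^*\|\le D$, then $x^+=P_C(x-\rho f(x))$ is well defined and*

$$(1+c\rho)\|x^+-x^*\|^2\le\|x-x^*\|^2.$$

*(b) If $x_0\in H$ and $\|x_0-x^*\|\le d<t^-$, then for a suitable $\rho$ the iteration $x\mapsto x^+$, started at $P_Cx_0$, converges uniformly linearly to $x^*$.*

*Proof.* (a) Choose $0<\psi<\phi$ with $D<D':=2r\sin\psi$. Put

$$c'=\alpha-M/r-\omega\tan\psi>0,\qquad c=c'(1-\sin\psi),\qquad\Phi(w,h)=\langle w,h\rangle-\frac{\|w\|}{2r}\|h\|^2.$$

We first show that

$$\Phi(f(x),x-x^*)\ge c\|x-x^*\|^2\quad\text{if }x\in C,\ \|x-x^*\|\le D'.\tag{8}$$

Let $h=x-x^*\ne0$ and write $\|h\|=2r\sin\chi$ with $0<\chi\le\psi$. For $w\in H$, let $w_1=\langle w,h\rangle/\|h\|$, and let $w_2$ be the norm of the component of $w$ orthogonal to $h$. The function $L(w)=w_1-w_2\tan\chi$ is superadditive. Moreover, $L(w)\ge0$ implies $w_1\ge\|w\|\sin\chi$, that is, $\Phi(w,h)\ge0$.

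By (4), the vector $v=f(x)-f(x^*)$ has $v_1\ge\alpha\|h\|$ and hence $v_2\le\omega\|h\|$. Thus $L(v)\ge(\alpha-\omega\tan\chi)\|h\|$.

By (1a), the two coordinates of $f(x^*)$ are $\|f(x^*)\|(\sin\vartheta,\cos\vartheta)$ for some $\vartheta\in[-\chi,\pi/2]$. Since $2\chi\le\pi/2$,

$$L(f(x^*))=\|f(x^*)\|\frac{\sin(\vartheta-\chi)}{\cos\chi}\ge-2M\sin\chi=-\frac Mr\|h\|.$$

Therefore $L(f(x)-c'h)\ge0$. As $\Phi(\cdot,h)$ is also superadditive,

$$\Phi(f(x),h)\ge\Phi(c'h,h)=c'(1-\sin\chi)\|h\|^2,$$

which proves (8).

Now put $G=M+\beta D$ and $\rho_0=\min\{c/(4\beta^2),(D'-D)/(2G)\}$. If $x\in C$ and $\|x-x^*\|\le D$, then $\rho\|f(x)\|\le\rho G<r$, so $x^+$ is well defined. The vector $\xi=x-\rho f(x)-x^+$ satisfies $\|\xi\|\le\rho\|f(x)\|$. Hence $h^+=x^+-x^*$ has norm at most $D+2\rho G\le D'$.

The function $\Phi(\cdot,h^+)$ is $2\|h^+\|$-Lipschitz. Applying (2) to $\xi$ and (8) at $x^+$, we obtain

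$$\langle x-x^+,h^+\rangle\ge\rho\,\Phi(f(x),h^+)\ge\rho c\|h^+\|^2-2\rho\beta\|x-x^+\|\,\|h^+\|.$$

Consequently,

$$\begin{aligned}\|x-x^*\|^2&=\|h^+\|^2+2\langle x-x^+,h^+\rangle+\|x-x^+\|^2\\&\ge(1+2\rho c-4\rho^2\beta^2)\|h^+\|^2\ge(1+\rho c)\|h^+\|^2.\end{aligned}$$

(b) Write $d=r\sin2\psi$ with $0<\psi<\phi$. Let $y=P_Cx_0$ and $z=r-\|x_0-y\|>0$. By (2),

$$d^2\ge(r-z)^2+\frac zr\|y-x^*\|^2.$$

It follows that

$$\|y-x^*\|^2\le r\Big(2r-z-\frac{r^2-d^2}{z}\Big)\le2r\big(r-\sqrt{r^2-d^2}\big)=4r^2\sin^2\psi.$$

Apply (a) repeatedly with $D=2r\sin\psi$ and $\rho=\rho_0$. □

**Lemma 2.** *Assume $\Lambda>0$ and $\|x_0-x^*\|\le d$, where $d>0$ is arbitrary.*

*(a) If $M<\Lambda r$, run Algorithm 2 with $\kappa=\Lambda$ and $\rho=(\Lambda-M/r)/(3\beta^2)$. Then $m_n\to x^*$ uniformly linearly.*

*(b) Let $d'>M/\Lambda$. Choose $\kappa\in(0,\Lambda)$ with $(\Lambda-\kappa)d'>M$, and run Algorithm 2 with $\rho=\kappa/(2\beta^2)$. There is $N$, depending only on the type, $d$, $d'$ and $\kappa$, such that $\bar m_N=\frac1N\sum_{n<N}m_n$ satisfies $\|\bar m_N-x^*\|\le d'$.*

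*Proof.* The algorithm commutes with translations, so assume $x^*=0$. Put

$$f^*=f(0),\qquad\tilde v_n=v_n+\rho f^*,\qquad\tilde w_n=w_n+\rho f^*.$$

Define finitely supported probability measures on $C$ by $\nu_0=\delta_{m_0}$ and $\nu_{n+1}=(1-\tau)\nu_n+\tau\delta_{y_n}$. Then

$$m_n=\int y\,d\nu_n,\qquad\tilde w_n=m_n-\rho\bar f_n,\qquad\text{where }\ \bar f_n=\int(f(y)-f^*)\,d\nu_n.$$

Let $S_n=\int\|y\|^2d\nu_n$, so that $S_n\ge\|m_n\|^2$. We omit the index $n$ when no confusion can arise.

Integrating the middle inequality of (4) against $\nu\otimes\nu$ gives

$$\int\langle f(y)-f^*,y\rangle\,d\nu-\langle\bar f,m\rangle\le\ell\,(S-\|m\|^2).$$

The integral is at least $\alpha S$, and $\|\bar f\|^2\le\beta^2S$. Hence

$$\|\tilde w\|^2\le(1-2\rho\ell)\|m\|^2+\big(2\rho(\ell-\alpha)+\theta^2\big)S.\tag{9}$$

Since $0\in C$, inequality (7) gives $\|y_n\|^2\le2\langle u_n,y_n\rangle+2^{-n}$. Multiplying by $b\le1$, we get

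$$b\|y_n\|^2+2\rho\langle f^*,y_n\rangle+2\langle(1-b)m-\tilde v,y_n\rangle\le2^{-n}.\tag{10}$$

Put $B=b-\theta^2/2>0$ and define

$$W(m,v)=(1-b)\|m\|^2-2\langle m,v\rangle+\eta^{-1}\|v\|^2,$$
$$V_n=BS_n+2\rho\langle f^*,m_n\rangle+W(m_n,\tilde v_n).$$

We have $W(m,v)\ge(1-b-\eta)\|m\|^2\ge\frac38\|m\|^2$. Also $\|m_0\|\le2d+1$ and $\|\tilde v_0\|\le(1+\theta)\|m_0\|$, so $V_0$ is bounded in terms of the constants. Direct expansion gives

$$\begin{aligned}\frac{V_{n+1}-V_n}{\tau}={}&B(\|y_n\|^2-S)+2\rho\langle f^*,y_n-m\rangle+2\langle(1-b)m-\tilde v,y_n-m\rangle\\&+2\langle\tilde v-\eta m,\tilde w-\tilde v\rangle+\tau W\big(y_n-m,\eta(\tilde w-\tilde v)\big).\end{aligned}$$

By (10), the first line on the right is at most

$$2^{-n}-\tfrac{\theta^2}2\|y_n\|^2-BS-2\rho\langle f^*,m\rangle-(1-2b)\|m\|^2-\|m-\tilde v\|^2+\|\tilde v\|^2.$$

The two remaining terms satisfy

$$2\langle\tilde v-\eta m,\tilde w-\tilde v\rangle\le\|\tilde w\|^2-\|\tilde v\|^2-\tfrac12\|\tilde w-\tilde v\|^2+2\eta^2S,$$
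$$\tau W\big(y_n-m,\eta(\tilde w-\tilde v)\big)\le4\tau\|y_n\|^2+4\tau S+\tau\|\tilde w-\tilde v\|^2.$$

Add these three bounds, and use (9) and $2\eta^2=4\tau=\theta^2/8$. The coefficients of $\|y_n\|^2$ and $\|\tilde w-\tilde v\|^2$ are negative. The coefficient of $S$ is $-\rho\kappa+\frac74\theta^2$, and that of $\|m\|^2$ is $2b-2\rho\ell=-2\rho(\Lambda-\kappa)$. Therefore

$$V_{n+1}\le V_n-\tau\Gamma_n+\tau2^{-n},\tag{11}$$

where

$$\Gamma_n=(\rho\kappa-2\theta^2)S_n+2\rho(\Lambda-\kappa)\|m_n\|^2+2\rho\langle f^*,m_n\rangle+\|m_n-\tilde v_n\|^2.$$

(a) Put $k=M/r$ and $E=\rho(kS+2\langle f^*,m\rangle)$. Integrating (1a) against $\nu$ shows that $E\ge0$. Since $\rho(\Lambda-k)=3\theta^2$ and $b=\rho\ell$, we have

$$\Gamma=\theta^2S+E+\|m-\tilde v\|^2,\qquad V=(B-\rho k)S+E+W(m,\tilde v),$$

with $0\le B-\rho k\le1$. Using $W(m,\tilde v)\le2S+(1+4/\theta)\|\tilde v\|^2$ and $\|\tilde v\|^2\le2S+2\|m-\tilde v\|^2$, we find

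$$\tfrac38\|m\|^2\le V\le E+\frac{11}\theta\big(S+\|m-\tilde v\|^2\big)\le\frac{11}{\theta^3}\Gamma.$$

By (11), $V_{n+1}\le(1-\theta^5/352)V_n+2^{-n}$. This proves (a).

(b) Here $\rho\kappa=2\theta^2$. Moreover,

$$V_n\ge\tfrac38\|m_n\|^2-2\rho M\|m_n\|\ge-\tfrac83\rho^2M^2.$$

Summing (11) over $n<N$ and using the convexity of the squared norm gives

$$(\Lambda-\kappa)\|\bar m_N\|^2-M\|\bar m_N\|\le K/N,$$

where $K$ depends only on the constants. If $\|\bar m_N\|>d'$, the left side exceeds the positive number $d'((\Lambda-\kappa)d'-M)$. This is impossible once $K/N$ is below that number. □

For the lower bound, we construct an operator on a sphere that carries no information about the solution outside a spherical cap.

**Lemma 3.** *Let $\alpha,\delta>0$ and $\beta\ge\alpha+\delta$. Put $\omega=\sqrt{\beta^2-\alpha^2}$ and $\varphi=\arctan(\delta/\omega)$. Let $\Sigma$ be the unit sphere of $l_2$, and fix $p\in\Sigma$. Write $x\in\Sigma$ as $x=\cos\psi\,p+\sin\psi\,u$, where $\psi\in[0,\pi]$ and $u\perp p$ is a unit vector. Define*

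$$F(x)=\begin{cases}(\omega\sin\psi-\delta)\,p+\omega(1-\cos\psi)\,u,&\psi\le2\varphi,\\ \delta x,&\psi\ge2\varphi.\end{cases}$$

*Then $\alpha I+F$ satisfies (4) on $\Sigma$ with the constants $\alpha$, $\alpha+\delta$ and $\beta$. For $0<\psi<2\varphi$, the vector $F(x)$ is not a multiple of $x$.*

*Proof.* The two formulas agree at $\psi=2\varphi$ because $\delta=\omega\tan\varphi$.

First let $x\neq x'$ have the same vector $u$. Identify their plane with $\mathbb C$ by $p=1$ and $u=i$. The first formula becomes $F(x)=-\delta-i\omega(x-1)$. We must show that $\zeta=(F(x')-F(x))/(x'-x)$ lies in the convex set

$$Z=\{\zeta\in\mathbb C:0\le\operatorname{Re}\zeta\le\delta,\ |\alpha+\zeta|\le\beta\}.$$

If one formula applies to both points, then $\zeta=-i\omega$ or $\zeta=\delta$, and both belong to $Z$. Otherwise we may write $x=e^{2i(\varphi-\chi)}$ and $x'=e^{2i(\varphi+\chi')}$, with $0<\chi\le\varphi$, $\chi'>0$ and $\chi+\chi'\le\pi/2$. Splitting the increment at $e^{2i\varphi}$ gives

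$$\zeta=-i\omega+(\delta+i\omega)\frac{x'-e^{2i\varphi}}{x'-x}=-i\omega+(\delta+i\omega)\frac{\sin\chi'}{\sin(\chi+\chi')}e^{i\chi}.$$

The real quotient equals $\cos\chi-\sin\chi\cot(\chi+\chi')$ and lies in $[0,\cos\chi]$. Thus $\zeta$ is on the segment from $-i\omega$ to

$$-i\omega+(\delta+i\omega)\cos\chi\,e^{i\chi}=(\delta\cos\chi-\omega\sin\chi)e^{i\chi}.$$

Since $\chi\le\varphi$, this endpoint has nonnegative real part and modulus at most $\delta$. It belongs to $Z$ because $\alpha+\delta\le\beta$. Hence $\zeta\in Z$.

Now let $x,x'$ have arbitrary vectors $u,u'$. The component of $F(x)$ orthogonal to $p$ is $j\sin\psi\,u$, where $j=\omega\tan(\psi/2)$ for $\psi\le2\varphi$ and $j=\delta$ otherwise. In both cases $0\le j\le\delta$. Put

$$\Xi=2(1-\langle u,u'\rangle)\sin\psi\sin\psi'\ge0.$$

Compared with the case $u'=u$, the three quantities

$$\|x-x'\|^2,\qquad\langle F(x)-F(x'),x-x'\rangle,\qquad\|\alpha(x-x')+F(x)-F(x')\|^2$$

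increase by $\Xi$, $\frac12(j+j')\Xi$ and $(\alpha+j)(\alpha+j')\Xi$, respectively. All the required inequalities are therefore preserved.

Finally, for $0<\psi<2\varphi$, the inner product of $F(x)$ with the tangent vector $-\sin\psi\,p+\cos\psi\,u$ is $\sin\psi\,(\delta-\omega\tan(\psi/2))>0$. □

**Lemma 4.** *Let $\mathsf p$ be a type, let $t\in T$, and fix a unit vector $e_0\in l_2$. There exist a sphere $C\subset l_2$, a map $f_0:C\to l_2$, a number $c>0$, and maps $f_e:C\to l_2$ indexed by the unit vectors $e\perp e_0$, such that:*

*(a) $(C,f_e)$ has type $\mathsf p$, and $te$ is an admissible solution of (1a) for $f_e$;*

*(b) $f_e(x)=f_0(x)$ whenever $x\in C$ and $x\perp e$;*

*(c) every admissible solution $x$ of (1a) for $f_e$ satisfies $\langle x,e\rangle\ge c$.*

*If $M>\Lambda r$ and $t$ is interior to $T$, then (c) can be arranged for every solution.*

*Proof.* Put $R=\max\{r,t\}$ and $\vartheta=\arcsin(t/R)$. Since $t\in T$, we have $\Lambda R\le M$. For $\max\{0,\Lambda\}\le k<\alpha$, let $\varphi_k=\arctan((\alpha-k)/\omega)$. Then $\varphi_k<\pi/4$, because $\alpha-k\le\beta-\alpha<\omega$. We choose such a $k$ with

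$$kR\le M,\qquad2\varphi_k\le\vartheta,$$

and call the choice *strict* if $k>\Lambda$ and $2\varphi_k<\vartheta$.

If $M/R\ge\alpha$, every $k$ close enough to $\alpha$ is a strict choice. If $M/R<\alpha$, take $k=M/R$. Then $2\varphi_k\le\vartheta$ follows from $t\ge t^-$ when $R=r$, and from $\vartheta=\pi/2$ when $R=t$. This choice is strict if $M>\Lambda r$ and $t^-<t<t^+$.

Set

$$z=-R\cos\vartheta\,e_0,\qquad C=z+R\Sigma,\qquad p=\cos\vartheta\,e_0+\sin\vartheta\,e.$$

Then $z+Rp=te$, and $C$ does not depend on $e$. For $x,x'\in\Sigma$, we have $|\langle x,x'-x\rangle|=\frac12\|x'-x\|^2$. Since $R\ge r$, it follows that $C$ is uniformly $r$-prox-regular and that (1a) holds at every point where the operator is radial. Conversely, moving along great circles in (1a) shows that the operator is radial at every solution.

We also record a consequence of the triangle inequality for angles. If $2\varphi\le\vartheta$ and the angle between $x\in\Sigma$ and $p$ is less than $2\varphi$, then

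$$\langle z+Rx,e\rangle>R\sin(\vartheta-2\varphi)\ge0.\tag{12}$$

*Suppose the choice is not strict.* Then $kR=M$. Apply Lemma 3 with $\delta=\alpha-k$, which is allowed because $\alpha+\delta\le\ell\le\beta$. Define

$$f_e(z+Rx)=R(\alpha x+F(x)),\qquad f_0(z+Rx)=R(2\alpha-k)x.$$

We have $f_e(te)=kRp$, so (a) holds. Property (b) follows from (12). By Lemma 3, any other solution lies outside the open cap, where $\|f_e\|=(2\alpha-k)R>M$. Thus (c) holds with $c=t$.

*Suppose the choice is strict.* For small $\varepsilon>0$, put $\alpha'=\alpha+\varepsilon$, $\beta'=\beta-\varepsilon$ and $\delta'=\alpha'-k$. Then $\alpha'+\delta'\le\ell-\varepsilon\le\beta'$. Let $F$ and $\varphi$ be given by Lemma 3 for these constants. By continuity, we may assume $2\varphi<\vartheta$.

Let $J$ be the isometry $J(x_1,x_2,x_3,x_4,\dots)=(-x_2,x_1,-x_4,x_3,\dots)$, so that $Jx\perp x$. With $\varepsilon'=\varepsilon/(1+1/(2\sin\varphi))$, the map

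$$\Pi(x)=\varepsilon'\min\Big\{1,\frac{\|x-p\|}{2\sin\varphi}\Big\}Jx$$

is $\varepsilon$-Lipschitz on $\Sigma$. It vanishes at $p$ and equals $\varepsilon'Jx$ outside the open cap. Define

$$f_e(z+Rx)=R\big(\alpha'x+F(x)+\Pi(x)\big),\qquad f_0(z+Rx)=R\big((\alpha'+\delta')x+\varepsilon'Jx\big).$$

Then $f_e$ satisfies (4) and $f_e(te)=kRp$, which gives (a). Again (12) gives (b). Outside the open cap, $f_e$ is nowhere radial. Hence every solution lies in the cap, and (c) holds for every solution with $c=R\sin(\vartheta-2\varphi)$. □

*Proof of Theorem 1.* (i) We begin with an observation on a single inequality. If $T\cap(0,d]=\emptyset$, then (5) shows that $M<\Lambda r$ or $d<t^-$. Lemma 2(a) or Lemma 1(b) then gives uniformly linear convergence from distance $d$.

Next, if $a_->0$, Algorithm 3 satisfies

$$\|x_{n+1}-x^*\|\le\Big(1-\frac{a_-^2}{a_+^2}\Big)\|x_n-x^*\|+\frac1{a_+}\|z_n-Ax^*\|.\tag{13}$$

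It therefore turns uniformly linear convergence $z_n\to Ax^*$ into uniformly linear convergence $x_n\to x^*$.

*Case 1: $T_1\cap(0,d]=\emptyset$.* Apply the observation to $(C,f)$.

If $a_-=0$, then $\mathcal T=T_1$ and Case 1 applies. From now on, assume $a_->0$.

*Case 2: $T_2\cap(0,a_+d]=\emptyset$.* Apply the observation to $(Q,g)$ with starting point $Ax_0$, and feed the resulting sequence to Algorithm 3.

If neither case holds, then both $T_1$ and

$$T_2'=\{t>0:t_2^-/a_+\le t\le t_2^+/a_-\}$$

meet $(0,d]$, and $\mathcal T=T_1\cap T_2'$. Three intervals that meet pairwise have a common point. Since $\mathcal T\cap(0,d]=\emptyset$, the intervals $T_1$ and $T_2'$ must be disjoint. Two cases remain.

*Case 3: $a_+t_1^+<t_2^-$.* Choose $d'>t_1^+$ with $a_+d'<t_2^-$. Lemma 2(b), applied to $(C,f)$, gives in a fixed number of steps a point $\hat x$ with $\|\hat x-x^*\|\le d'$. Then $\|A\hat x-Ax^*\|\le a_+d'<t_2^-$. Apply Lemma 1(b) to $(Q,g)$ from $A\hat x$, and use (13).

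*Case 4: $t_2^+<a_-t_1^-$.* Choose $d',d''$ with $t_2^+<d'<a_-d''<a_-t_1^-$. Lemma 2(b), applied to $(Q,g)$ from $Ax_0$, gives $\hat z$ with $\|\hat z-Ax^*\|\le d'$. Algorithm 3 with $z_n\equiv\hat z$ converges to $\hat x=(A^*A)^{-1}A^*\hat z$ with ratio at most $1-a_-^2/a_+^2$. Since $A\hat x$ is the orthogonal projection of $\hat z$ onto the range of $A$, we have $\|\hat x-x^*\|\le d'/a_-<d''$. After a fixed number of steps, the iterate is therefore within $d''<t_1^-$ of $x^*$. Apply Lemma 1(b) to $(C,f)$ from that iterate.

In Cases 3 and 4, the number of preliminary steps depends only on the constants. Taking $x_0$ as the output during those steps changes only $K$. This proves (i).

(ii) Choose $t\in\mathcal T\cap(0,d]$ and $a\in[a_-,a_+]$ with $at\in T_2\cup\{0\}$. Let $H_1=H_2=l_2$, $A=aI$ and $x_0=0$. Take $C,f_0,f_e,c$ from Lemma 4 for $(\mathsf p_1,t)$. If $a>0$, take $Q,g_0,g_e$ from Lemma 4 for $(\mathsf p_2,at)$, with the same $e_0$. If $a=0$, take $Q=l_2$ and $g_0=g_e=\alpha_2I$. For every unit vector $e\perp e_0$, the problem with operators $f_e,g_e$ belongs to $\mathcal P(d)$, with admissible solution $te$.

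Run the method for $n$ evaluations, answering with $f_0$ and $g_0$. Choose a unit vector $e$ orthogonal to $e_0$, to all the query points, and to the output. By Lemma 4(b), the method makes the same queries and gives the same output on the problem with operators $f_e,g_e$. The output is orthogonal to $e$, whereas every admissible solution $x$ has $\langle x,e\rangle\ge c$. This proves (ii).

(iii) Choose $t$ interior to $T_1$ in the preceding argument, and use the last assertion of Lemma 4. □

**Example 1.** Let $a_-=a_+=1$, $\mathsf p_1=(1,\frac32,\frac32,1,2)$ and $\mathsf p_2=(1,3,3,10,0)$. Then $T_1=(0,4]$ and $T_2=[40\sqrt2/9,\infty)$. By Lemma 4 and the argument for (ii), no deterministic method converges uniformly for the first inequality alone, however small $d$ is. The same is true of the second inequality alone when $d\ge40\sqrt2/9\approx6.29$. Yet $\mathcal T=\emptyset$, so the split problem is solved at a linear rate for every $d$.

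We now return to the algorithm of [1].

**Theorem 2.** *Let $(C,f)$ have type $(\alpha,\ell,\beta,r,M)$ with $M<\alpha r$. Let $Q$ be uniformly $s$-prox-regular, let $A(C)\subseteq Q$, and let $g:Q\to H_2$ be $\mu$-Lipschitz. Let $x^*$ solve SNVIP (1a,b), with $\|f(x^*)\|\le M$ and $\|g(Ax^*)\|\le M'$, and let $0<D<2r\sin\phi$. There are $c,c_1,\rho_0,\lambda_0>0$, depending only on these constants and $\|A\|$, with the following property. If $x_0\in C$, $\|x_0-x^*\|\le D$, and the positive step sizes satisfy*

$$\rho\le\rho_0,\qquad\lambda\le\lambda_0,\qquad\gamma\|A\|^2\le1,\qquad\gamma\lambda\le c_1\rho,$$

*then Algorithm 1 is well defined and*

$$\|x_{n+1}-x^*\|^2\le\frac{1+c\rho/2}{1+c\rho}\,\|x_n-x^*\|^2,\qquad n\ge0.$$

*If $\alpha-M/r\le\omega$, the assertion fails for $D=2r\sin\phi$, even for affine operators that are strongly monotone on $H_1=\mathbb R^2$ and $H_2=\mathbb R$.*

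*Proof.* Take $c,\rho_0$ from Lemma 1(a). Put $G'=1+M'+\mu\|A\|D$ and $\lambda_0=s/(2G')$. Suppose $x_n\in C$ and $\|x_n-x^*\|\le D$, and let $h=y_n-x^*$. Lemma 1(a) gives

$$(1+c\rho)\|h\|^2\le\|x_n-x^*\|^2.$$

In particular, $\|g(Ay_n)\|\le G'$. Thus $z_n$ is well defined and $\|z_n-Ay_n\|\le2\lambda G'$. By (1b), $Ax^*=P_Q(Ax^*-\lambda g(Ax^*))$. Hence (3) yields

$$\|z_n-Ax^*\|^2\le\Big(\frac{1+\lambda\mu}{1-\lambda G'/s}\Big)^2\|Ah\|^2\le(1+K_1\lambda)\|Ah\|^2,$$

where $K_1$ depends only on the constants. For $u=y_n+\gamma A^*(z_n-Ay_n)$, we obtain

$$\begin{aligned}\|u-x^*\|^2&\le\|h\|^2+\gamma\big(\|z_n-Ax^*\|^2-\|Ah\|^2\big)-\gamma(1-\gamma\|A\|^2)\|z_n-Ay_n\|^2\\&\le(1+K_1\|A\|^2\gamma\lambda)\|h\|^2.\end{aligned}$$

Choose $c_1$ with $2c_1\rho_0\|A\|G'\le r/2$. Then $d_C(u)\le2\gamma\lambda\|A\|G'\le r/2$, so $x_{n+1}$ is well defined. By (3),

$$\|x_{n+1}-x^*\|^2\le\frac{\|u-x^*\|^2}{(1-\gamma\lambda\|A\|G'/r)^2}\le(1+K_2\gamma\lambda)\|h\|^2,$$

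where $K_2$ depends only on the constants. Decreasing $c_1$ so that $K_2c_1\le c/2$ gives the stated estimate, and the induction continues.

For the last assertion, put $\delta=\alpha-M/r=\omega\tan\phi$. Identify $\mathbb R^2$ with $\mathbb C$, and take

$$C=\{x:|x|=r\},\qquad f(x)=\alpha x-\delta r-i\omega(x-r),\qquad x^*=r,\qquad x_0=re^{2i\phi}.$$

The operator $f$ satisfies (4) on the whole plane. Moreover, $f(x^*)=M$, $f(x_0)=(\alpha+\delta)x_0$ and $\|x_0-x^*\|=2r\sin\phi$. Let $A$ be a nonzero real linear functional with $Ax_0=Ax^*$, and take $Q=\mathbb R$ and $g(y)=y-Ax^*$. Then $x^*$ solves SNVIP (1a,b), but Algorithm 1 stays at $x_0$ whenever $\rho(\alpha+\delta)<1$. □

**Remark 1.**

(1) The proof of [1, Theorem 1] uses inequality (13) of that paper. For the number $r'\in(0,r)$ fixed there, it implies $1-\rho\alpha<1-r'/r$. Together with the assumption $\rho\|f(x^*)\|<r'$, this forces $\|f(x^*)\|<\alpha r$. Theorem 2 applies whenever this last inequality holds. It replaces the conditions on the iterates by a condition on $x_0$ and removes the monotonicity of $g$, although we do not claim that it covers every step size of [1]. Theorem 1(i) also applies to classes with $M_1>\alpha_1r$, as Example 1 shows.

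(2) The range printed in [1, (6a)] does not imply inequality (13) of that paper, and it is not sufficient for convergence. Take $C=Q=\mathbb R$, $f=g=A=I$, $r=s=20$, $r'=s'=10$, $\rho=3$, $\lambda=1$, $\gamma=\frac12$ and $x_0=1$. The printed conditions hold, but $x_n=(-1)^n$.

(3) The radius $2r\sin\phi$ of Theorem 2 is at least $\min\{\sqrt2\,r,\ 2(\alpha r-M)/\beta\}$. It thus exceeds the radius $(\alpha r-M)/\beta$ obtained from [4] in terms of the same constants. The global condition $M<(2\alpha-\ell)r$ of Lemma 2(a) becomes the condition $\beta<2\alpha$ of [6,7] when $M=0$ and $\ell=\beta$. It requires no objective function and allows $\beta/\alpha$ to be arbitrarily large.

(4) Parts (ii) and (iii) of Theorem 1 concern guarantees that are uniform over the class, and hence independent of the dimension. They do not exclude convergence on individual problems. Nor do they apply to methods that exploit strong monotonicity outside $C$ and $Q$. The radius in Theorem 1 is exact, but we make no claim that the contraction factors are optimal.

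## References

1. Kazmi, KR: Split nonconvex variational inequality problem. Math. Sci. **7**, 36 (2013)
2. Censor, Y, Gibali, A, Reich, S: Algorithms for the split variational inequality problem. Numer. Algorithms **59**, 301–323 (2012)
3. Ansari, QH, Balooee, J: Predictor-corrector methods for general regularized nonconvex variational inequalities. J. Optim. Theory Appl. **159**, 473–488 (2013)
4. Barber, RF, Ha, W: Gradient descent with nonconvex constraints: local concavity determines convergence. arXiv:1703.07755 (2017)
5. Balashov, MV, Polyak, BT, Tremba, AA: Gradient projection and conditional gradient methods for constrained nonconvex minimization. arXiv:1906.11580 (2019)
6. Beck, A, Teboulle, M: A linearly convergent algorithm for solving a class of nonconvex/affine feasibility problems. In: Fixed-Point Algorithms for Inverse Problems in Science and Engineering. Springer, New York (2011)
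7. Jain, P, Kar, P: Non-convex optimization for machine learning. arXiv:1712.07897 (2017)
8. Frank, M, Wolfe, P: An algorithm for quadratic programming. Naval Res. Logist. Quart. **3**, 95–110 (1956)
9. Juditsky, A, Nemirovski, A: Solving variational inequalities with monotone operators on domains given by linear minimization oracles. arXiv:1312.1073 (2013)
10. Landweber, L: An iteration formula for Fredholm integral equations of the first kind. Am. J. Math. **73**, 615–624 (1951)
11. Nemirovsky, AS, Yudin, DB: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
12. Poliquin, RA, Rockafellar, RT, Thibault, L: Local differentiability of distance functions. Trans. Am. Math. Soc. **352**, 5231–5249 (2000)
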